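# Truncated Rules are Robust Optimal Under Strategic Behavior: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who publishes a scoring rule rarely knows every way in which individuals can respond to it. Tang, Ho and Liu (2021) evaluate a rule by its worst case over the unknown responses. Their main theorem asserts that some linear rule is always optimal.

That statement is false in its stated generality, even with one feature and a linear utility. We prove a corrected theorem for the same model: a multiple of the decision maker's own utility, cut off at the highest permitted score, is robust optimal. The proof consists of one transfer of probability mass and one chain of inequalities. It yields the linear conclusion for every feature space and utility for which that conclusion holds regardless of the known actions.

## 1 Introduction

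Scores determine grades, admissions and loans, and people who know how a score is computed adapt to it. A teacher may anticipate that her students will study or copy, yet overlook that they can hire a tutor. Which grading rule protects her best against the actions she has not thought of?

Tang, Ho and Liu (2021), henceforth THL, formalize this question. The decision maker has a utility $h$ over features, knows some of the agent's actions, and posts a rule with values in $[0,\bar C]$. Their Theorem 1 states that a linear rule maximizes her worst-case utility.[^1] Their argument derives a two-case formula for the worst case, separates two convex sets by a hyperplane, and obtains an optimum from semicontinuity.

**Our contribution.** THL's theorem cannot be proved as stated: Section 3.4 gives counterexamples that satisfy all of its assumptions. We prove the following in its place, with $\bar C=1$ and $\min h=0$.

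- For every continuous $h$, a rule $\min\{h/\tau,1\}$ is robust optimal, with an explicit threshold $\tau$ (Theorem 1).
- If $h$ is linear, the linear rule $h/\tau$ does at least as well as every rule with values in $[0,1]$. This is THL's conclusion when the linear rule is allowed to exceed the cap.
- If all truncations of $h$ are linear, THL's conclusion holds with the cap enforced. Neither this hypothesis nor the preceding one can be weakened (Theorem 2).

The whole proof of optimality is in Sections 3.1–3.3. It uses no separation or duality theorem, no formula for the worst case of a general rule, and no semicontinuity argument. It also dispenses with THL's eligibility condition and makes no use of how ties are broken.

[^1]: Numbering and appendix references are to the preprint of THL. We have not compared it with the proceedings version.

### 1.1 Related Work

Strategic responses to decision rules were studied under known costs by Hardt et al. (2016) and Kleinberg and Raghavan (2019). THL is the work closest to ours, and we know of no other proof or correction of its theorem.

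The robustness criterion comes from Carroll (2015), who proves that linear contracts are optimal when the principal pays the reward herself. We borrow two of his ideas. One is to attack a rule by adding a single costless action. The other is to defend a rule by tying the principal's payoff to the agent's. His Appendix C gives a direct proof, which we recall he credits to Lucas Maestri, based on mixing a known action with the worst outcome. That mixture thins the whole distribution uniformly. We remove only its upper tail, which gives a tight bound under a cap. Peng and Tang (2024) give a duality proof of Carroll's theorem. Dütting et al. (2019) and Zuo (2026) obtain linear contracts when the mean outcome of each action is known. These results concern costly transfers and do not cover THL's model.

The tail transfer itself is standard. It gives the worst-case expectation over a total variation ball (Charalambous et al., 2013; Kuhn et al., 2024, Proposition 6.13). The maximization over $t$ in (1) below is, up to sign and scale, the formula of Rockafellar and Uryasev (2000) for conditional value-at-risk. Our observation is that, under a cap, the cost of an action acts as a total variation radius. None of these results is assumed in our proofs.

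## 2 The Model of Robust Strategic Decision-making

Features lie in a compact set $\mathcal X\subseteq\mathbb R^n$, and the decision maker's utility is $h:\mathcal X\to\mathbb R_+$.

**Action set.** An action is a pair $(F,c)\in\Delta(\mathcal X)\times\mathbb R_+$, consisting of a feature distribution and a cost. The decision maker knows a nonempty subset $\mathcal A_d$ of the agent's action set $\mathcal A_a$. We take $h$ to be continuous and action sets to be compact, with the weak topology on $\Delta(\mathcal X)$. THL use both conventions implicitly in their Appendix C.

**Decision rule.** A rule is a bounded Borel function $f:\mathcal X\to\mathbb R_+$. It is *admissible* if $f\le\bar C$. A function is *linear* if it agrees on $\mathcal X$ with some $\alpha^\top\mathbf x+\beta$. The admissible linear rules form THL's class $\mathcal G^{\mathrm{lin}}$.

**Robustness.** The agent chooses $(F,c)\in\mathcal A_a$ to maximize $\mathbb E_F[f]-c$, breaking ties in the decision maker's favor. She receives $V_d(f|\mathcal A_a)=\mathbb E_F[h]$. The *guarantee* of $f$ is
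$$V_d(f)=\inf_{\mathcal A_a\supseteq\mathcal A_d}V_d(f|\mathcal A_a).$$
For continuous $f$, the agent's choice always exists. A discontinuous $f$ is allowed if his choice from $\mathcal A_d$ exists, and the infimum then runs over the supersets on which it exists.

**Definition 1.** An admissible rule is *robust optimal* if no admissible rule has a larger guarantee.

**Normalization.** Dividing rules and costs by $\bar C$ preserves the agent's choices. Subtracting a constant from $h$ shifts all guarantees equally. We may therefore assume
$$\bar C=1,\qquad \min h=h(\underline{\mathbf x})=0,$$
for some $\underline{\mathbf x}\in\mathcal X$. We write $H=\max h$ and $h_t=\min\{h,t\}$, and $\delta_{\mathbf x}$ for the point mass at $\mathbf x$.

## 3 Main Results: A Truncated Rule is Robust Optimal

Define
$$M=\max_{(F,c)\in\mathcal A_d,\ t\in[0,H]}\big(\mathbb E_F[h_t]-tc\big).\tag{1}$$
The domain is compact, and the objective is continuous because $|h_t-h_s|\le|t-s|$. Fix a maximizer $(F^*,c^*,\tau)$. The objective vanishes at $t=0$, so $M\ge0$, and $\tau>0$ whenever $M>0$.

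**Theorem 1.** *The largest guarantee of an admissible rule is $M$. If $M=0$, the zero rule attains it. If $M>0$, then:*

*(a) the rule $f^*=\min\{h/\tau,1\}$ is robust optimal;*

*(b) the rule $\ell^*=h/\tau$ satisfies $V_d(\ell^*)\ge V_d(f)$ for every admissible $f$.*

The next theorem says exactly how much of THL's statement is true.

**Theorem 2.** *Fix $\mathcal X$ and $h$.*

*(i) For every $\mathcal A_d$, some linear rule, possibly exceeding the cap, guarantees at least as much as all admissible rules, if and only if $h$ is linear.*

*(ii) For every $\mathcal A_d$, some admissible linear rule is robust optimal, if and only if $h_t$ is linear for all $t\in[0,H]$.*

We first show that no admissible rule guarantees more than $M$, and then that $f^*$ and $\ell^*$ guarantee at least $M$.

### 3.1 Bounding the worst-case utility $V_d(f)$

Scores lie in $[0,1]$, so relocating probability mass $q$ lowers the agent's expected score by at most $q$. He will accept any such relocation if it saves him a cost $c>q$. We relocate the outcomes that the decision maker values most.

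**Lemma 1.** *Every admissible rule $f$ has $V_d(f)\le M$.*

*Proof.* Let $(F,c)$ be the agent's choice from $\mathcal A_d$. If $c=0$, then $V_d(f)\le\mathbb E_F[h]\le M$, by taking $t=H$ in (1). If $c>1$, his utility is negative, so he would switch to an added action $(\delta_{\underline{\mathbf x}},0)$, and $V_d(f)=0$.

Otherwise fix $0<q<c$, and take a quantile $t\in[0,H]$ with $F(h>t)\le q\le F(h\ge t)$. Let $R$ be the restriction of $F$ to $\{h>t\}$, plus the fraction of its restriction to $\{h=t\}$ that brings the total mass to $q$. Move this mass to $\underline{\mathbf x}$:
$$G=F-R+q\,\delta_{\underline{\mathbf x}}.\tag{2}$$
Since $0\le f\le1$,
$$\mathbb E_G[f]\ge\mathbb E_F[f]-q>\mathbb E_F[f]-c.$$
Thus $(G,0)$ is the agent's unique best action in $\mathcal A_d\cup\{(G,0)\}$. The measure $F-R$ is carried by $\{h\le t\}$, where $h=h_t$. The measure $R$ is carried by $\{h\ge t\}$, where $h_t=t$. Hence
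$$V_d(f)\le\mathbb E_G[h]=\mathbb E_F[h_t]-tq\le M+H(c-q).$$
Let $q\uparrow c$. ∎

### 3.2 Attaining the bound

**Lemma 2.** *If $M>0$, every rule $g$ with $h_\tau\le\tau g\le h$ has $V_d(g)\ge M$.*

*Proof.* Let $(F,c)$ be the agent's choice from any $\mathcal A_a\supseteq\mathcal A_d$. He could have chosen $(F^*,c^*)$, so
$$\mathbb E_F[h]\ \ge\ \tau\big(\mathbb E_F[g]-c\big)\ \ge\ \tau\big(\mathbb E_{F^*}[g]-c^*\big)\ \ge\ \mathbb E_{F^*}[h_\tau]-\tau c^*=M.\qquad∎$$

### 3.3 Wrapping up

*Proof of Theorem 1.* Guarantees are nonnegative, so Lemma 1 settles the case $M=0$. If $M>0$, Lemma 2 applies to both $f^*=h_\tau/\tau$ and $\ell^*=h/\tau$, and $f^*$ is admissible. By Lemma 1, no admissible rule does better than either. ∎

The "if" directions of Theorem 2 follow at once. The zero rule is linear, $\ell^*$ is linear when $h$ is, and $f^*$ is linear when $h_\tau$ is. The "only if" directions serve only to show that nothing stronger is true, and we prove them in Appendix A.

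### 3.4 Illustrating examples: Where linearity holds and where it fails

**Student evaluation.** In THL's example, $\mathcal X=\{0,1\}^2$ and the normalized utility is the exam result, $h(\mathbf x)=x_1$. Every truncation $h_t=tx_1$ is linear. Their conclusion therefore holds here, and the rule $x_1$ is robust optimal for every $\mathcal A_d$.

For the two counterexamples, let
$$\mathcal X=[0,8],\qquad \bar C=1,\qquad \mathcal A_d=\{(\delta_0,0),\ (\delta_1,0),\ (\delta_4,\tfrac14)\}.$$

**Example 1 (linear utility).** Let $h(x)=x$. Then (1) gives $M=3$ and $\tau=4$, so $f^*(x)=\min\{x/4,1\}$ guarantees $3$.

An admissible linear rule $\ell$ has slope at most $1/8$. For $2<y<4$, this gives $\ell(4)-\ell(y)<1/4$. Once $(\delta_y,0)$ is added, the agent avoids the costly action, and the decision maker receives at most $y$. Thus **every admissible linear rule guarantees at most $2$**.

**Example 2 (nonlinear utility).** Let $h(x)=\min\{x,8-x\}$. Again $M=3$ and $\tau=4$, so $f^*=h/4$ guarantees $3$.

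Add the action $(\frac12\delta_0+\frac12\delta_8,0)$. Under any linear rule, it earns the same expected score as $\delta_4$ at no cost, so the agent avoids the costly action. Thus **every linear rule, admissible or not, guarantees at most $1$**.

Both examples satisfy THL's side conditions. The rule $f^*$ is *eligible* in their sense, since $V_d(f^*)>V_d(0)=1>0$. The set $\mathcal A_d$ contains a costless action of utility zero, as their Appendix A assumes.

**The gaps in the earlier argument.** THL's Lemma 2 replaces $f$ by a linear majorant, whereas their Lemma 3 optimizes only over $\mathcal G^{\mathrm{lin}}$. The majorant may exceed $\bar C$, and Example 1 shows that this can be unavoidable.

Their Appendix B also claims that two sets are disjoint. The first is the convex hull $\mathcal S$ of the graph of $f$. The second is the convex hull $\mathcal T$ of the strict epigraph of $\max\{u,\ h+f-V_d(f)\}$, where $u$ is the agent's best utility in $\mathcal A_d$. In Example 2 with $f=f^*$, this maximum equals $3/4$ at $x=0$ and $x=8$. So $\mathcal T$ contains $(0,1)$, $(8,1)$ and their midpoint $(4,1)$, which also lies in $\mathcal S$.

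**Remark 1 (removing the cap).** Suppose all bounded rules are allowed. For linear $h$, apply Theorem 1 with $\bar C$ any positive upper bound on a given rule. It shows that some linear rule does at least as well, which is the conclusion of THL's Lemma 2.

However, for any $h$, no optimum then exists unless the zero rule is optimal. Indeed, suppose $M>V_d(0)$ for some cap. Then $\tau>0$. Also $c^*>0$, since every $(F,0)\in\mathcal A_d$ has $\mathbb E_F[h]\le V_d(0)$. Doubling the cap halves the normalized costs, and so raises $M$ by at least $\tau c^*/2$.

## 4 The Complexity of Computing the Robust Optimal Rule

**Proposition 1.** *Suppose $\mathcal X$ has $m$ points and $\mathcal A_d$ has $k$ actions, with all utilities, probabilities and costs listed explicitly. A robust optimal rule can be found with $O(m\log m+km)$ arithmetic operations and comparisons.*

*Proof.* For each action, the objective in (1) is piecewise linear in $t$, with breakpoints and endpoints among the values of $h$. It suffices to test those values. After sorting them once, running sums evaluate
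$$\mathbb E_F[h_t]=\sum_{h(\mathbf x)\le t}F(\{\mathbf x\})\,h(\mathbf x)+t\,F(h>t)$$
at all of them in $O(m)$ operations per action. ∎

This does not address the implicitly described action sets in THL's discussion of hardness.

## 5 Discussion and Future Work

In this model, robustness favors a score proportional to the decision maker's utility, up to the point where the scale runs out. Linearity in the features must come from the utility, and the cap can destroy it. If $\mathcal X$ is convex and $h$ is nonconstant, then $h$ and $h_{H/2}$ cannot both be linear. By Theorem 2(ii), THL's statement then fails for some $\mathcal A_d$.

Randomization improves the guarantee in Carroll's model (see Peng and Tang, 2024). It would be interesting to determine what a random threshold achieves here.

## A Proof for the Necessity in Theorem 2

Suppose a function $g$ is not linear on $\mathcal X$. Then there are finitely many points $\mathbf x_i\in\mathcal X$ and reals $a_i$ with
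$$\sum_i a_i(1,\mathbf x_i)=0,\qquad \sum_i a_i\,g(\mathbf x_i)>0.\tag{3}$$
Otherwise $(1,\mathbf x)\mapsto g(\mathbf x)$ would extend to a linear functional on $\mathbb R^{n+1}$. In particular, $g$ already fails to be linear on a finite subset of $\mathcal X$.

**Part (i).** Suppose $h$ is not linear. Normalizing the positive and negative coefficients in (3) gives distributions $P$ and $Q$ with equal means and $\mathbb E_P[h]>\mathbb E_Q[h]$. Let
$$\mathcal A_d=\{(P,c),(Q,0)\},\qquad 0<c<\big(\mathbb E_P[h]-\mathbb E_Q[h]\big)/H.$$
Under any linear rule $\ell$, the agent chooses $(Q,0)$ from $\mathcal A_d$. Hence
$$V_d(\ell)\le\mathbb E_Q[h]<\mathbb E_P[h]-Hc\le M,$$
while some admissible rule guarantees $M$ by Theorem 1.

**Part (ii).** Suppose some $h_t$ is not linear. If $t$ lies in a gap $(a,b)$ between consecutive values of the compact set $h(\mathcal X)$, then $h_t$ is a convex combination of $h_a$ and $h_b$, so one of these is not linear. We may thus assume $t=h(\mathbf z)$ for some $\mathbf z\in\mathcal X$. Since $h_0=0$ is linear, $t>0$.

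Choose a finite set $S\subseteq\mathcal X$ that contains $\underline{\mathbf x}$ and $\mathbf z$ and on which $h_t$ is not linear. Let $F$ have support exactly $S$, with $F(\{\mathbf z\})>1/2$, and put $\mathcal A_d=\{(F,\frac12)\}$. We show that every robust optimal rule $f$ equals $h_t/t$ on $S$, and so is not linear.

Form $R$ and $G$ as in (2), with $q=1/2$ and this $t$. We have $F(h>t)<1/2<F(h\ge t)$. So $R$ gives positive mass to every point of $S$ with $h\ge t$, and $G$ gives positive mass to every point of $S$ with $h\le t$. Set
$$u=\mathbb E_F[f]-\tfrac12,\qquad v=\mathbb E_G[h]=\mathbb E_F[h_t]-\tfrac t2\in(0,M].$$
Every distribution $G'$ satisfies
$$\mathbb E_{G'}[h]=v\quad\Longrightarrow\quad\mathbb E_{G'}[f]\le u.\tag{4}$$
If not, for small $\epsilon>0$ the agent would strictly prefer the added action $((1-\epsilon)G'+\epsilon\delta_{\underline{\mathbf x}},0)$. This would give $V_d(f)\le(1-\epsilon)v<M$, contradicting Theorem 1.

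Taking $G'=G$ in (4) yields
$$0\ge\mathbb E_G[f]-u=\int(1-f)\,dR+\tfrac12f(\underline{\mathbf x}).$$
Both terms on the right are nonnegative. Therefore $\mathbb E_G[f]=u$, $f(\underline{\mathbf x})=0$, and $f=1$ on $S\cap\{h\ge t\}$.

Finally, let $\mathbf x\in S$ have $p=h(\mathbf x)/t<1$. For small $\epsilon>0$, both measures
$$G\pm\epsilon\big(\delta_{\mathbf x}-p\,\delta_{\mathbf z}-(1-p)\,\delta_{\underline{\mathbf x}}\big)$$
are probability distributions under which $h$ has mean $v$. By (4), $\pm(f(\mathbf x)-p)\le0$, so $f(\mathbf x)=h(\mathbf x)/t$. Thus $f=h_t/t$ on $S$. ∎
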